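# Social Imitation in Changing Multiarmed Bandits: Minimax Optimal Regret without Memory or Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a cooperative multiarmed bandit (MAB) problem on a graph in which the mean rewards change abruptly. We analyze a rule in which an agent remembers only its current arm: it keeps the arm with probability equal to its last reward, otherwise copies a neighbor that it meets, and occasionally tries a random arm. For a fixed number of arms, bounded degrees and a large population, we prove that this rule attains the minimax regret of policies with unlimited memory and unlimited communication between neighbors. The match is within a constant factor on lattices of dimension at least three and on expanders, and within a logarithmic factor on all vertex-transitive graphs of at least quadratic growth. For two arms we also determine, up to a logarithm, the best regret of memoryless rules on every bounded-degree vertex-transitive graph.**

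## I. Introduction

Animals and people facing uncertain options often copy one another instead of keeping statistics. It is natural to ask how much a group loses by relying on so simple a mechanism. The MAB problem makes the question precise by measuring the loss as regret.

For one agent in a fixed environment, the optimal regret is logarithmic in the horizon $T$ [1], and the Upper Confidence Bound (UCB) policy attains this order [2]. If the means are only constant on each of $S$ segments, the agent must keep checking arms that it has rejected. The optimal regret then has order $\sqrt{ST}$, up to logarithms [3, 4].

Imitation lets a network share the cost of exploration. In the policy of Kolla *et al.* [5], leaders run UCB and their neighbors copy them. Landgren, Srivastava, and Leonard [6] allow chains of imitators. They raise the questions of when an agent should lead, how many leaders there should be, and how the optimal regret depends on the graph. They also observe that the delay along a chain should matter especially when rewards change over time.

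Later work has mostly considered more capable agents. With message passing and fixed means, individual regret can be made independent of the diameter [7]. For changing means, the policy of [8] combines UCB with change detection and has a bound of order $\sqrt T$ per agent. The work [9] treats heterogeneous agents and gives gap-dependent bounds that include a communication delay.

A second literature studies agents with almost no memory. Payoff-dependent imitation was analyzed for well-mixed populations in [10, 11], and regret bounds for such populations appear in [13, 14]. Learning a fixed best arm on a graph with bounded memory is studied in [15]. In a computer tournament on a changing bandit, strategies that relied heavily on copying did best [12]. These results do not say whether imitation on a sparse network can compete with the best engineered policy.

In this paper we prove that it can. We bound the regret of every agent, on every connected graph, under a memoryless rule that uses only the information available to a follower in [6]. On a lattice of dimension $d\ge3$ with at least $T/S$ agents, the bound is
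$$O\big(S\,(T/S)^{1/(d+2)}\big),$$
and no policy does better, whatever it stores or sends to its neighbors. We also identify when imitation falls short. On a ring, no memoryless rule improves on the solitary rate $\sqrt{ST}$.

Section II states the problem and a lower bound for all policies. Section III presents the rule and proves the main theorem. Section IV proves the converse for memoryless rules. Section V gives examples and Section VI concludes.

## II. Background and Problem Formulation

### A. Cooperative MAB Problem with Changing Rewards

There are $N\ge2$ arms and $M\ge2$ agents. The agents are the nodes of a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with maximum degree $D$, and $\mathcal N(k)$ is the set of neighbors of agent $k$.

At time $t\in\{1,\dots,T\}$, agent $k$ selects an arm $i^k(t)$ and receives a reward $r^k(t)\in[0,1]$. Given the selections, rewards are independent across agents and times, and arm $i$ has mean $m_i(t)$. The environment is fixed before play. It consists of at most $S$ time segments on which the means are constant, where $2\le S\le T$. We assume nothing about the gaps between means or the lengths of the segments, and we write $L=\lfloor T/S\rfloor$. The expected cumulative regret of agent $k$ is
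$$R^k=\sum_{t=1}^T\mathbb E\Big[\max_i m_i(t)-m_{i^k(t)}(t)\Big].$$

We compare two classes of policies. Both may be tuned to $\mathcal G$, $S$ and $T$.

In an *unrestricted policy*, agents have unlimited memory and shared randomness, and they observe the arms and rewards of all their neighbors. When selecting an arm, an agent may also send arbitrary messages to its neighbors.

In a *memoryless rule*, agents interact only through chance meetings. At each time, each agent independently turns to a uniformly random neighbor with probability $1/2$. Two agents that turn to each other *meet*. Thus neighbors $k$ and $j$ meet with probability
$$w_{kj}=\frac1{4|\mathcal N(k)||\mathcal N(j)|},$$
and we set $w_{kj}=0$ for other pairs. Initial arms are independent and uniform. An agent's next arm is drawn, using private randomness, from a distribution that depends only on the current arms and rewards of itself and of the neighbor it meets, if any. This dependence is the same for all agents and times, and it is invariant under relabeling of the arms. Since meetings can be generated from shared randomness, every memoryless rule is an unrestricted policy.

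### B. Lower Bound on Expected Cumulative Regret

Let $b(\tau)$ be the largest number of agents in a ball of radius $\tau$. For integers $\tau\ge1$, define
$$\varepsilon_\tau=\frac1{\tau b(\tau)},\qquad \tau^*=\min\{\tau\ge1:\ \tau\ge L\varepsilon_\tau\}.$$
To hear of a change within $\tau$ steps, agents must explore at a rate of about $\varepsilon_\tau$. The radius $\tau^*$ balances this delay against the cost of exploring. The following benchmark combines the change-point argument of [3] with the finite speed of information, as used in [7].

**Theorem 1.** *For every unrestricted policy there is an environment in which $\frac1M\sum_kR^k\ge S\tau^*/96$.*

*Proof.* Write $\tau=\tau^*$. Then $\tau\le L$, and minimality gives
$$\tau^2b(\tau-1)\le4L,\tag{1}$$
which also holds if $\tau=1$. Take $\lfloor S/2\rfloor$ consecutive periods of length $2L$. Arm 1 pays $1/2$ and all other arms pay $0$, with one exception. Independently in each period, with probability $1/2$, the reward of arm 2 jumps to $1$ at a time $\sigma$, uniform among the first $L$ steps, and stays there until the period ends. The final means persist until time $T$.

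Fix a period and condition on the preceding history. Let $x_j$ be the expected number of selections of arm 2 by agent $j$ in this period when there is no jump, and let $\bar x$ be the average of the $x_j$.

Couple the runs with and without the jump. Suppose that, without the jump, no agent within distance $\tau-1$ of $k$ selects arm 2 during $[\sigma,\sigma+\tau-1]$. By induction on $s$, agents within distance $\tau-1-s$ of $k$ have the same information in both runs at the start of step $\sigma+s$. Hence $k$ loses at least $\tau/2$ in the run with the jump.

A given selection falls in this window with probability at most $\tau/L$. Averaged over $k$, the supposition therefore fails with probability at most $\tau b(\tau-1)\bar x/L\le4\bar x/\tau$. If $\bar x\ge\tau/8$, the average regret without the jump is at least $\tau/16$. Otherwise, the average regret with the jump is at least $\tau/4$. Each period thus costs at least $\tau/32$ in expectation, and $\lfloor S/2\rfloor\ge S/3$. □

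## III. Imitation Based Multi-player MAB

In this section we define the rule, bound its regret on an arbitrary graph, and compare the bound with Theorem 1.

### A. Definitions and Notation

Let $P$ be the symmetric stochastic matrix with off-diagonal entries $w_{kj}$. Since $\sum_jw_{kj}\le1/4$, it is positive semidefinite. Define
$$\kappa_s=\max_{k,j}P^s(k,j),\qquad \gamma(\varepsilon)=\varepsilon\sum_{s\ge0}(1-\varepsilon)^s\kappa_s .$$
The sequence $\kappa_s$ is nonincreasing. The ratio $\gamma(\varepsilon)/\varepsilon$ measures how often a random walk returns to its starting point in about $1/\varepsilon$ steps.

For $1\le n\le M/2$, define the expansion profile $h$ and, when $n$ is a power of two, the spreading time $H$:
$$h(n)=\min_{1\le|A|\le n}\frac1{|A|}\sum_{k\in A,\,j\notin A}w_{kj},\qquad H(n)=\sum_{l=0}^{\log_2n}\frac1{h(2^l)} .$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $N$, $D$, and the parameters $a,d$ where these appear.

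### B. Stay-Copy-Lead Algorithm

The Stay-Copy-Lead (SCL) algorithm has one parameter $\varepsilon\in(0,1/2]$. After receiving its reward, agent $k$ determines its next arm in two stages.

(i) *Stay or copy.* If $k$ meets a neighbor $j$, it keeps its arm with probability $r^k(t)$ and otherwise adopts $i^j(t)$. If it meets nobody, it keeps its arm.

(ii) *Lead.* With probability $\varepsilon$, it replaces the result by a uniformly random arm.

No agent observes another's reward. Stage (i) is the imitation driven by dissatisfaction of [11], a relative of the proportional rules of [10]. With two arms, SCL is a biased voter model [16] with mutation.

### C. Expected Cumulative Regret of SCL

**Theorem 2.** *For every connected graph, every environment, every agent $k$, and every power of two $n\le M/2$, SCL satisfies*
$$R^k\le N(1+\ln N)\left[20\,T\gamma(\varepsilon)+S\Big(9H(n)+\frac1{\varepsilon n}\Big)\right].$$

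The first term is the steady cost of leading. It is a network form of Haldane's principle that the cost of mutation does not depend on how harmful the mutations are [20]. The second term is the cost of recovering from changes. The balance between two such costs goes back to Kimura [21], and the spread of favorable mutations on lattices is studied in [19]. Here we need bounds that hold on every graph, from every starting state, and uniformly in the gaps.

We first study a *two-type process* with parameters $0\le m'<m\le1$ and $\rho\in(0,1)$. Its state $A_t\subseteq\mathcal V$ is the set of *good* agents. In a meeting, a good agent keeps its type with probability $m$ and a bad agent with probability $m'$. Otherwise the agent copies its partner's type. Each agent is then reset with probability $\varepsilon$, and a reset agent is good with probability $\rho$.

Write $\delta=m-m'$ and $\lambda=1-\varepsilon$. Fix a stationary law of this finite chain, and let $y(k)$ be the stationary probability that $k$ is bad.

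**Lemma 1** (Steady cost). *For every $k$, $\ \delta\,y(k)\le20\gamma(\varepsilon)/\rho$.*

*Proof.* Let $X$ be the indicator vector of the bad agents in stationarity, and let $X'$ be this vector one step later. Put
$$Z(k)=\sum_jw_{kj}\mathbb 1\{X(k)\ne X(j)\},\qquad z=\mathbb EZ .$$
Let $q=1-(m+m')/2$ and $Q=(1-q)I+qP$. The two copying probabilities are $q\pm\delta/2$, so both they and $\delta$ are at most $2q$. When $k$ meets an agent $j$ of the other type, $X(k)$ changes on average by $q(X(j)-X(k))-\delta/2$. Hence
$$\mathbb E[X'\mid X]=\lambda\big(QX-\tfrac\delta2Z\big)+\varepsilon(1-\rho)\mathbf 1.\tag{2}$$
Taking expectations gives $\frac{\lambda\delta}2z\le Qy-y+\varepsilon\mathbf 1$. Let $o$ maximize $y$, and put $y^*=y(o)$. Apply $Q^s$, evaluate at $o$, and sum over $s<t$. Since $(Q^ty)(o)\le y^*$ and $\lambda\ge1/2$,
$$\sum_{s<t}(Q^sz)(o)\le\frac{4\varepsilon t}{\delta}\qquad\text{for all }t.\tag{3}$$

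Thus disagreements are rare. We use second moments to deduce that bad agents are rare too. Let
$$v_s=\mathbb E\big[(Q^sX)(o)^2\big],\qquad \pi=Q^s(o,\cdot),\qquad \kappa'_s=\max_{k,j}Q^s(k,j).$$
Condition on $X$. The meetings change $\langle\pi,X\rangle$ by $\sum_eI_eY_e$, where $I_e$ indicates a meeting on edge $e$ and $Y_e$ is the change that this meeting would cause. We may take the $Y_e$ independent of each other and of the meetings. For $e=\{k,j\}$, the two agents can only change in opposite directions, so
$$\mathbb EY_e^2\le2q\big(\pi(k)^2+\pi(j)^2\big)\mathbb 1\{X(k)\ne X(j)\}.$$
Terms on disjoint edges are independent. Meetings on adjacent edges $e,f$ are mutually exclusive, so their terms have covariance
$$-w_ew_f\,\mathbb EY_e\,\mathbb EY_f\le\tfrac12w_ew_f\big(\mathbb EY_e^2+\mathbb EY_f^2\big).$$
The variance of the sum is therefore at most $2\sum_ew_e\mathbb EY_e^2$. Resets add at most $\varepsilon\sum_k\pi(k)^2$, and so
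$$\operatorname{Var}\big(\langle\pi,X'\rangle\mid X\big)\le\kappa'_s\big(4q\,(Q^sZ)(o)+\varepsilon\big).$$
By (2), the conditional mean of $\langle\pi,X'\rangle$ lies between $0$ and $\lambda(Q^{s+1}X)(o)+\varepsilon(1-\rho)$. Stationarity now gives
$$v_s\le\lambda^2v_{s+1}+2\lambda\varepsilon(1-\rho)y^*+\varepsilon^2+\kappa'_s\big(4q(Q^sz)(o)+\varepsilon\big).$$

Multiply by $\lambda^{2s}$ and sum over $s\ge0$. We have $v_0=y^*$ and $\sum_s\lambda^{2s}=1/(\varepsilon(1+\lambda))$. The weights $\lambda^{2s}\kappa'_s$ are nonincreasing, so (3) can be applied through summation by parts. With $G=\sum_s\lambda^{2s}\kappa'_s\ge1$, we obtain
$$y^*\le(1-\rho)y^*+\varepsilon+G\Big(\frac{16q\varepsilon}\delta+\varepsilon\Big).$$
Since $\delta\le2q$, this gives $\rho\delta y^*\le20q\varepsilon G$.

Finally, $\kappa'_s\le\sum_{l\le s}\binom slq^l(1-q)^{s-l}\kappa_l$, and for each $l$ these binomial probabilities sum over $s\ge l$ to $1/q$. Hence $q\varepsilon G\le\gamma(\varepsilon)$. □

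The next lemma uses the self-duality of the biased voter model, a relation of the kind developed by Sudbury and Lloyd [17], which we verify directly. Expansion was used to bound the growth time of a single mutant population in [18].

**Lemma 2** (Recovery cost). *For every initial set $A_0$, every $k$, and every power of two $n\le M/2$,*
$$\delta\sum_{t\ge0}\big|\mathbb P(k\notin A_t)-y(k)\big|\le\frac1\rho\Big(9H(n)+\frac1{\varepsilon n}\Big).$$

*Proof.* Call a meeting *mixed* if the two agents have different types. It makes both agents good with probability $\alpha=m(1-m')$ and both bad with probability $\beta=m'(1-m)$. Note that $\alpha-\beta=\delta$. Put $\theta=\beta/\alpha$ and $p=1-\theta=\delta/\alpha$, with the convention $0^0=1$.

*Step 1: Duality.* Write $A^+$ for the result of applying the meeting stage to a set $A$ of good agents. We claim that, for all sets $A$ and $B$,
$$\mathbb E\,\theta^{|A^+\cap B|}=\mathbb E\,\theta^{|A\cap B^+|}.\tag{4}$$
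Given who meets whom, both sides factor over pairs and unpaired agents. It therefore suffices to consider subsets of a single pair.

The identity is clear if either set is empty or if the sets are equal. For two different singletons it follows by exchanging the two agents. For a singleton and the full pair it reads
$$\alpha\theta^2+\beta+(1-\alpha-\beta)\theta=\theta,$$
which holds because $\alpha\theta=\beta$. This proves (4).

Define a dual process with $B_0=\{k\}$. In each step, its members are examined one at a time and deleted independently with probability $\varepsilon$. Each deletion *kills* the whole process with probability $\rho p$. If the process is not killed, the meeting stage is then applied to the remaining set.

Averaging over the reset of agent $j$ replaces $\theta^{\mathbb 1\{j\in A\}}$ by $\lambda\theta^{\mathbb 1\{j\in A\}}+\varepsilon(1-\rho p)$. This is exactly the effect of the possible deletion of $j$ from the dual. Combining this with (4) and iterating gives
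$$1-p\,\mathbb P(k\in A_t)=\mathbb E\big[\theta^{|A_0\cap B_t|};\ \text{not killed by time }t\big].\tag{5}$$

Call the dual *active* if it is nonempty and has not been killed. Let $\zeta$ be the number of times $t\ge0$ at which it is active. This is almost surely finite, since each step ends activity with probability at least $\varepsilon^M$. The integrand in (5) lies in $[0,1]$ and depends on $A_0$ only while the dual is active. Comparison with a stationary initial set therefore gives
$$\delta\sum_{t\ge0}\big|\mathbb P(k\notin A_t)-y(k)\big|\le\frac\delta p\,\mathbb E\zeta=\alpha\,\mathbb E\zeta.\tag{6}$$
Taking $A_0=\emptyset$ in (5) shows that the dual is ever killed with probability at most $p$. Since each deletion kills with probability $\rho p$,
$$\mathbb E[\text{number of deletions}]\le1/\rho.\tag{7}$$

*Step 2: Counting mixed meetings.* Resolve the mixed meetings of the dual one at a time. Each raises its size by one with probability $\alpha$ and lowers it by one with probability $\beta$. For an integer $\ell\ge1$, let $K_\ell$ count those resolved when the current size is at most $\ell$. Define
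$$f_1=0,\qquad f_{x+1}=\theta f_x+\mathbb 1\{x\le\ell\},\qquad F(x)=\sum_{j=1}^xf_j.$$
Then $0\le f_x\le\ell$, $\ 0\le F\le\ell/p$, and $F(0)=F(1)=0$.

A mixed meeting at size $x$ increases $F$ on average by $\alpha f_{x+1}-\beta f_x=\alpha\mathbb 1\{x\le\ell\}$. A deletion decreases $F$ by at most $\ell$. Freeze $F$ when activity ends. Its final value is zero unless the dual is killed, so its final expectation is at most $\ell$. Summing the increments up to a finite time, using (7), and letting that time grow, we get
$$\alpha\,\mathbb EK_\ell\le\ell+\ell/\rho\le2\ell/\rho.\tag{8}$$

*Step 3: Counting steps.* Let $2^l\le n$. A meeting stage entered with size in $(2^{l-1},2^l]$ has at least $2^{l-1}h(2^l)$ mixed meetings in conditional expectation. All of them are resolved at size at most $2^{l+1}$. By (8), the expected number of such stages is at most $8/(\alpha\rho h(2^l))$.

A step that starts with more than $n$ members contains a deletion with probability at least $1-\lambda^n\ge\varepsilon n/(1+\varepsilon n)$. By (7), the expected number of such steps is at most $(1+1/(\varepsilon n))/\rho$.

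Every other active step, except possibly the last, enters its meeting stage with size in $[1,n]$. Hence
$$\mathbb E\zeta\le1+\frac1\rho\Big(1+\frac1{\varepsilon n}\Big)+\frac{8H(n)}{\alpha\rho}.$$
Since $\alpha\le1$ and $H(n)\ge4$, the lemma follows from (6). □

*Proof of Theorem 2.* Fix a segment of length $T'$, condition on the arms held at its start, and order the arms so that $m_1\ge\dots\ge m_N$. Let $W^i_t$ be the set of agents holding one of the best $i$ arms, and let $\delta_i=m_i-m_{i+1}$. The regret of $k$ at time $t$ is
$$\sum_{i=1}^{N-1}\delta_i\,\mathbb 1\{k\notin W^i_t\}.\tag{9}$$
A reward affects only its recipient's decision to stay. We may therefore generate SCL from independent uniform variables $U^k_t$ on $[0,1]$, letting $k$ stay when $U^k_t$ is at most the mean of its arm.

For each $i$ with $\delta_i>0$, run the two-type process with $(m,m',\rho)=(m_i,m_{i+1},i/N)$. Start it from $W^i$, and use the same meetings, uniform variables and resets as SCL. We claim that $A_t\subseteq W^i_t$ throughout the segment. Resets preserve the inclusion. Suppose that $k$ is good after meeting $j$. There are three cases.

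- Both agents were in $W^i_t$. Then $k$ still holds one of the best $i$ arms.
- Agent $j$ was not in $W^i_t$. Then $j$ was bad, so $k$ was good and $U_t^k\le m_i$. Hence $k$ also stays under SCL.
- Agent $k$ was not in $W^i_t$. Then $k$ was bad, so $j$ was good and $U^k_t>m_{i+1}$. Hence $k$ also copies under SCL.

This proves the claim. By Lemmas 1 and 2, the $i$th term of (9) contributes at most
$$\frac Ni\Big[20T'\gamma(\varepsilon)+9H(n)+\frac1{\varepsilon n}\Big]$$
in expectation over the segment. Summing over $i$ and over the segments gives the theorem. □

### D. Minimax Optimality of SCL

To evaluate $\gamma$ we use Theorem 1 of Morris and Peres [22]. Set $h(x)=h(M/2)$ for $x>M/2$. For the lazy symmetric matrix $P$ and any $n\ge1$, that theorem gives
$$\kappa_s\le\frac1M+\frac1n\qquad\text{whenever}\qquad s\ge1+\int_4^{4n}\frac{4\,\mathrm dx}{x\,h(x)^2}.\tag{10}$$

**Corollary 1.** *Let $M\ge L$ and $a>0$. In each of the following cases, every agent using SCL has regret at most $CS\tau^*$. Thus SCL is minimax optimal among unrestricted policies, up to a constant factor.*

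*(a) For some $d>2$, $h(n)\ge an^{-1/d}$ and $b(\tau)\le\tau^d/a$ for all $n,\tau\ge1$. With $\varepsilon=\frac12L^{-(d+1)/(d+2)}$, the regret is at most $CSL^{1/(d+2)}$.*

*(b) The graph is an expander, that is, $h(M/2)\ge a$. With $\varepsilon=1/(2L)$, the regret is at most $CS\ln(2L)$.*

*Proof.* By (10), $\kappa_s-1/M$ is at most $C(1+s)^{-d/2}$ in case (a) and $Ce^{-cs}$ in case (b). Both bounds are summable, so $\gamma(\varepsilon)\le1/M+C\varepsilon$. Also $T\le2SL$, so $T/M\le2S$.

In case (a), let $n$ be the largest power of two not exceeding $\max\{1,L^{d/(d+2)}/2\}$. Then $L\varepsilon$, $H(n)$ and $1/(\varepsilon n)$ are all at most $CL^{1/(d+2)}$. Moreover, $(\tau^*)^2b(\tau^*)\ge L$ gives $\tau^*\ge cL^{1/(d+2)}$.

In case (b), let $n$ be the largest power of two not exceeding $\max\{1,L/2\}$. Then $H(n)\le C\ln(2L)$, while $L\varepsilon$ and $1/(\varepsilon n)$ are bounded. Moreover, $b(\tau)\le(D+1)^\tau$ gives $\tau^*\ge c\ln(2L)$.

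Theorems 1 and 2 now give both claims. □

## IV. Limits of Memoryless Rules

In this section $\mathcal G$ is vertex-transitive. Since $P$ is positive semidefinite, $\kappa_s=P^s(o,o)$ for any agent $o$. Define
$$\tau^\circ=\min\{\tau\ge1:\ \tau\ge L\gamma(\varepsilon_\tau)\}.$$
This is the definition of $\tau^*$ with $\varepsilon_\tau$ replaced by $\gamma(\varepsilon_\tau)$. The next theorem shows that this replacement describes the cost of having no memory.

**Theorem 3.** *Let $\mathcal G$ be vertex-transitive.*

*(a) SCL with $\varepsilon=\varepsilon_{\tau^\circ}$ satisfies $R^k\le CS\tau^\circ\ln b(\tau^\circ)$ in every environment.*

*(b) If $N=2$, every memoryless rule has an environment in which $R^k\ge cS\tau^\circ$ for all $k$.*

*Proof of (a).* We use the isoperimetric argument of [23]. Let $|A|\le b(\tau)/2$. Take a shortest path from $o$ to a uniform point of its ball of radius $\tau$, and move the path by a uniformly random automorphism. It starts in $A$ and ends outside $A$ with probability at least $|A|/(2M)$. Each of its at most $\tau$ nonfinal nodes is uniform on $\mathcal V$. Hence at least $|A|/(2\tau)$ members of $A$ have a neighbor outside $A$, and
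$$h(n)\ge\frac1{8D^2\tau}\qquad\text{for }n\le b(\tau)/2.\tag{11}$$
Apply Theorem 2 with $\varepsilon=\varepsilon_\tau$ and the largest power of two $n\le b(\tau)/2$. This gives
$$R^k\le CS\big[L\gamma(\varepsilon_\tau)+\tau\ln b(\tau)\big].\tag{12}$$
Now take $\tau=\tau^\circ$. □

*Proof of (b).* We use Bernoulli rewards. By symmetry all agents have the same regret; let $R$ be its supremum over environments. Call a change of arm *spontaneous* if the agent did not meet a neighbor holding the other arm. Let $\nu$ be the largest probability that the rule assigns to such a change, over all inputs with rewards in $\{0,1\}$. We show that, for $1\le\tau\le L$,
$$R\ge cS\min\{\tau,\ L\gamma(\varepsilon_\tau)\}.\tag{13}$$
Since $\tau^\circ\le L$, the result follows by taking $\tau=\tau^\circ-1$, or from Theorem 1 if $\tau^\circ=1$.

*Case 1: $\nu\ge\varepsilon_\tau/8$.* We show that the group cannot resolve a small gap. Put
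$$t_0=\min\{T,\lceil1/\nu\rceil\},\qquad g=\frac1{t_0}\sum_{s<t_0}\kappa_{2s},\qquad\delta=c_0g,$$
where $c_0\le1/32$ is chosen below. Note that $t_0\nu\le2$. Give arms 1 and 2 the fixed means $(1+\delta)/2$ and $(1-\delta)/2$. Let $\eta_t(k)$ equal $1$ if $k$ holds arm 1 and $-1$ otherwise, and let $Z_t(k)=\sum_jw_{kj}\mathbb 1\{\eta_t(k)\ne\eta_t(j)\}$.

Consider a meeting of agents with different arms. Let $\alpha$ and $\beta$ be the probabilities that both end with arm 1 and arm 2, respectively. Let $\Phi$ be the probability that a specified one stays and the other switches when both rewards are fair coins. Then $\alpha$ and $\beta$ lie in $[(1-\delta)^2\Phi,(1+\delta)^2\Phi]$, so
$$|\alpha-\beta|\le4\delta\Phi,\qquad\min\{\alpha,\beta\}\ge\Phi/4.$$
Let $q$ be $(\alpha+\beta)/2$ plus the probability that the agents exchange arms, and let $Q=(1-q)I+qP$. As in (2),
$$\mathbb E[\eta_{t+1}\mid\eta_t]=Q\eta_t+(\alpha-\beta)Z_t+e_t,\qquad|e_t(k)|\le2\nu,\tag{14}$$
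where $e_t$ is the contribution of spontaneous changes. The quantities $x_t=\mathbb E\eta_t(k)$ and $J_t=\Phi\,\mathbb EZ_t(k)$ do not depend on $k$. Put $J=\sum_{t\le T}J_t$.

We first bound $J$. Let $\pi=Q^s(o,\cdot)$ and $v_{s,t}=\mathbb E\langle\pi,\eta_t\rangle^2\in[0,1]$. Given $\eta_t$ and the meetings, different pairs and unpaired agents update independently. A mixed pair $\{k,j\}$ contributes at least $2\min\{\alpha,\beta\}(\pi(k)+\pi(j))^2$ to the variance of $\langle\pi,\eta_{t+1}\rangle$. Also $\sum_k\pi(k)^2=Q^{2s}(o,o)\ge\kappa_{2s}$. Together with (14), this gives
$$v_{s,t+1}\ge v_{s+1,t}-8\delta J_t-4\nu+\tfrac12\kappa_{2s}J_t .$$
Sum over $0\le s<t_0$ and $1\le t\le T$. The $v$ terms telescope to at most $T+t_0\le2T$, so $\frac12t_0gJ\le10T+8t_0\delta J$. Hence
$$t_0\delta J\le40c_0T.\tag{15}$$

Next we bound the mean. Let $w=1/(4D)$ be the probability of meeting someone. Let $a_i$ and $a'_i$ be the probabilities that a holder of arm $i$ switches when alone and when meeting another holder of arm $i$. Then $|a_1-a_2|\le\delta\nu$ and $|a_1'-a_2'|\le2\delta\nu$. Each reward pattern has probability at least $1/16$, so
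$$\nu'=2\big[(1-w)a_1+wa_1'\big]\in[c\nu,2\nu].$$
On every edge, the probability that both agents hold arm 1 minus the probability that both hold arm 2 equals $x_t$. Taking expectations in (14) therefore gives
$$x_1=0,\qquad|x_{t+1}-(1-\nu')x_t|\le C\delta(J_t+\nu).$$
The partial sums of $\sum_{s\ge0}(1-\nu')^s$ with at most $T$ terms are bounded in absolute value by $Ct_0$. Thus, by (15),
$$\sum_{t\le T}x_t\le Ct_0\delta(J+\nu T)\le Cc_0T\le T/2$$
for a small enough $c_0$. The regret is $\frac\delta2\sum_t(1-x_t)\ge c_0gT/4$. Finally, $\varepsilon_\tau t_0\le16$, so
$$\gamma(\varepsilon_\tau)\le\varepsilon_\tau\sum_{s<2t_0}\kappa_s+\kappa_{2t_0}\le33g .$$
This proves (13) in Case 1.

*Case 2: $\nu<\varepsilon_\tau/8$.* We show that the group either holds the worse arm too often or reacts slowly. Give the arms means $3/4$ and $1/4$, and take $\lfloor S/2\rfloor$ periods of length $2L$. In each period, find the first time $\sigma$ among its first $L$ steps at which an agent holds the hitherto worse arm with probability at most $1/(8b(\tau))$. Exchange the means at that time, if it exists. These probabilities are determined by the rule and the earlier means, so the environment is fixed before play.

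A period without such a time costs each agent at least $L/(16b(\tau))$. In any other period, agent $k$ can hold the new best arm during $[\sigma,\sigma+\tau-1]$ only if some agent within distance $\tau$ held it at time $\sigma$ or changed spontaneously in this window. This has probability at most $1/8+\nu\tau b(\tau)\le1/4$, so the period costs at least $3\tau/8$.

It remains to show that $\gamma(\varepsilon_\tau)\le C/b(\tau)$. Let $\lambda=1-\varepsilon_\tau$ and $\Gamma=\sum_s\lambda^sP^s(o,\cdot)$. The entries of $\Gamma$ sum to $\tau b(\tau)$, so $\Gamma(j)\le\tau$ for some $j$ within distance $\tau$ of $o$. Moreover,
$$\lambda\sum_{\{k,l\}\in\mathcal E}w_{kl}\big(\Gamma(k)-\Gamma(l)\big)^2\le\langle\Gamma,(I-\lambda P)\Gamma\rangle=\Gamma(o).$$
The Cauchy–Schwarz inequality along a shortest path gives $(\Gamma(o)-\Gamma(j))^2\le8D^2\tau\,\Gamma(o)$. Hence $\Gamma(o)\le C\tau$, and $\gamma(\varepsilon_\tau)=\varepsilon_\tau\Gamma(o)\le C/b(\tau)$. This proves (13) in Case 2. □

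**Corollary 2.** *Let $\mathcal G$ be vertex-transitive, with $M\ge L$ and $b(\tau)\ge a\tau^2$ for all $\tau$ up to the diameter. Then SCL with $\varepsilon=\varepsilon_{\tau^*}$ satisfies $R^k\le CS\tau^*\ln(2L)$. It is therefore within a factor $C\ln(2L)$ of the best unrestricted policy.*

*Proof.* By (11), $h(n)\ge cn^{-1/2}$. Then (10) gives $\gamma(\varepsilon)\le1/M+C\varepsilon\ln(1/\varepsilon)$. By (1) and $b(\tau)\le(D+1)b(\tau-1)$, we have $\tau^*b(\tau^*)\le CL$. Apply (12) with $\tau=\tau^*$, and use $L\varepsilon_{\tau^*}\le\tau^*$. □

## V. Illustrations

We now evaluate the bounds for two arms. The symbol $\asymp$ denotes equality up to constant factors.

**Example 1** (***Effect of Dimension***). On the $d$-dimensional discrete torus, $b(\tau)\asymp\min\{\tau^d,M\}$, and the standard random walk estimate is $\kappa_s\asymp(1+s)^{-d/2}+1/M$. By (11), $H(n)\le Cn^{1/d}$, which removes the logarithm from (12). The worst-case regret of tuned SCL therefore has order exactly $S\tau^\circ$. For $M\ge L\ge2$, the regret per agent and per segment has the following orders.

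| Torus | Lower bound for all policies | SCL, and the best memoryless rule |
|---|---|---|
| $d=1$ | $L^{1/3}$ | $L^{1/2}$ |
| $d=2$ | $L^{1/4}$ | $(L\ln L)^{1/4}$ |
| $d\ge3$ | $L^{1/(d+2)}$ | $L^{1/(d+2)}$ |

On a ring, chains of imitation keep merging, so neighbors usually hold copies of the same choice and make few comparisons. In three or more dimensions the chains separate with probability bounded away from zero. The plane is the borderline case.

**Example 2** (***Number of Leaders***). Under SCL, leading is a temporary role taken by $\varepsilon M$ agents per step on average. By Corollary 1, an order-optimal choice is $M(S/T)^{(d+1)/(d+2)}$ leaders per step on a torus with $d\ge3$, and $MS/T$ on an expander. For this model, these formulas quantify the dependence on the graph and the horizon anticipated in [6].

**Example 3** (***Small Groups***). Since $\kappa_s\ge1/M$, we have $\tau^\circ\ge L/M$. By Theorem 3, every memoryless rule on a vertex-transitive graph has worst-case regret at least $cT/M$ per agent. This is linear in $T$, so some condition on the population size is necessary in Corollaries 1 and 2.

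## VI. Final Remarks

We have shown that, on large lattices of dimension at least three and on expanders, memory and messages improve the worst-case regret in a changing environment by at most a constant factor over simple imitation. On vertex-transitive graphs, the performance of memoryless rules is governed by volume growth and the returns of a random walk.

Several questions remain open. Our upper bound carries a factor of order $N\ln N$, and we do not claim that this dependence on the number of arms is optimal. The parameter $\varepsilon$ is tuned to $T/S$, and a small amount of memory might allow agents to adapt it. The duality argument uses pairwise meetings, so one-sided observation needs a different proof. Finally, the predicted leading rates could be compared with innovation rates in animal and human groups.
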